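# What Empirical Bayes Estimates in a Dirichlet Process Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $Y_i\sim\mathcal N(\theta_i,1)$, that the $\theta_i$'s are drawn from $G$, and that $G$ has a Dirichlet process prior with precision $M$ and base density $\alpha_a$. The empirical Bayes choice of $h=(M,a)$ maximizes the marginal likelihood $m_n(h)$. Monte Carlo methods can compute this maximizer, and we ask what it converges to. We answer the question when the true mixing distribution has a positive density on its support $S$, a finite union of compact intervals. Let $\omega$ be the equilibrium measure of $S$ and $g$ its Green function. We prove that, apart from a term free of $h$,

$$\log m_n(h)=\frac{\log n}{2\log\log n}\left\{\int\log(M\alpha_a)\,d\omega-2M\int g\,\alpha_a\,d\theta+o_P(1)\right\}.$$

Thus the limit of the empirical Bayes estimate depends on the true distribution only through its support. For a fixed base density $\alpha$, the estimated precision converges to $1/(2\int g\,\alpha\,d\theta)$. If $S$ is an interval and the base is normal, the estimated base mean converges to the midpoint of $S$, whatever the true mean, and the estimated base variance converges to the smallest value allowed. The fully-Bayes posterior of $h$ concentrates at the same limits.

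*Key words and phrases:* Christoffel function, Dirichlet process, equilibrium measure, Gauss quadrature, hyperparameter selection, marginal likelihood.

## 1 Introduction

Consider the hierarchical model

$$Y_i\mid\theta_i\overset{\text{ind}}{\sim}\mathcal N(\theta_i,1),\qquad \theta_i\mid G\overset{\text{iid}}{\sim}G,\qquad G\sim\mathrm{DP}(M,\alpha_a),\qquad i=1,\dots,n,\tag{1.1}$$

with hyperparameter $h=(M,a)\in\mathcal H=(0,\infty)\times A$. Let $\phi$ be the standard normal density, let $f_G(y)=\int\phi(y-\theta)\,G(d\theta)$, and let $E_h$ denote expectation over $G$. The marginal likelihood is $m_n(h)=E_h\prod_{i=1}^n f_G(Y_i)$, and the empirical Bayes estimate is $\hat h_n=\arg\max_h m_n(h)$.

Doss and Linero (2024) develop a general Markov chain method for computing such maximizers, with theory in which the data are fixed and the chain length grows. They motivate it with two examples. One is the Dirichlet process mixture, where $M$ governs how nearly parametric the prior is. The other is the normal means problem with a $\mathcal N(\mu,\lambda)$ prior. Model (1.1) with $\alpha_a=\mathcal N(\mu,\lambda)$ joins the two, the second being the case $M=\infty$. In that case we know what is being estimated: $\hat\mu_n$ and $\hat\lambda_n$ converge to the mean and variance of the true distribution $G_0$ of the $\theta_i$'s. *What is being estimated when $M$ is also chosen from the data?*

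There is a natural guess. If $G_0$ is continuous and the $\theta_i$'s are observed, there are no ties, and the likelihood is $\prod_i\{M\alpha_a(\theta_i)/(M+i-1)\}$ (Antoniak, 1974). It is maximized by $M=\infty$ and the parametric estimate of $a$. With noisy observations one might therefore expect $\hat M_n\to\infty$, or perhaps a finite limit that reflects how well the base family fits $G_0$. Either way, one would expect $\alpha_{\hat a_n}$ to approximate $G_0$.

We show that these guesses are wrong for a broad class of compactly supported $G_0$. The estimate $\hat M_n$ has a finite positive limit, and the limit of $\hat h_n$ is determined by the potential theory of the support of $G_0$. How $G_0$ distributes its mass over that support plays no role.

Section 2 explains and states the results and relates them to earlier work. Section 3 works out two illustrations. The proofs are in the Supplement.

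## 2 The Limit of the Marginal Likelihood Function and of Its Argmax

This section has three parts: an informal derivation, the theorems, and a comparison with the literature. Throughout, $Y_1,Y_2,\dots$ are iid with density $f_0=f_{G_0}$, and $S$ is the support of $G_0$.

### 2.1 Gauss Quadrature and the Marginal Likelihood

The *equilibrium measure* $\omega$ is the probability measure on $S$ that maximizes $\iint\log|\theta-t|\,\omega(d\theta)\,\omega(dt)$. The maximum is denoted by $\log\operatorname{cap}(S)$. The *Green function* is

$$g(\theta)=\int\log|\theta-t|\,\omega(dt)-\log\operatorname{cap}(S).$$

When $S$ is a finite union of intervals, $g$ is continuous, zero on $S$, and positive elsewhere. For $S=[-b,b]$, $\omega$ is the arcsine distribution and $g(\theta)=\operatorname{arccosh}(|\theta|/b)$ for $|\theta|\ge b$.

The following argument is only a guide to the proofs. The data determine about $2r_n$ moments of $G$, where

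$$r_n=\frac{\log n}{2\log\log n}.$$

Matching $2r$ moments takes at least $r$ atoms. With exactly $r$, the atoms are the Gauss quadrature nodes of $G_0$, which are asymptotically distributed according to $\omega$. The prior contributes a factor $M\alpha_a(\theta)$ for each of them.

The remaining atoms must be too light to disturb the match. An atom at $\theta$ can have weight at most about $e^{-2rg(\theta)}$. Small atoms of the prior have intensity $M\alpha_a(\theta)\,d\theta\,dw/w$, so the chance that none is too heavy is about $\exp(-2rM\int g\,\alpha_a)$. These two considerations suggest the function

$$\Lambda(M,a)=\log M+\int\log\alpha_a\,d\omega-2M\gamma(a),\qquad\text{where}\quad\gamma(a)=\int g(\theta)\alpha_a(\theta)\,d\theta.\tag{2.1}$$

### 2.2 The Limit Theorems

We use two conditions.

- **C1** $S$ is a finite union of nondegenerate compact intervals, and the absolutely continuous part of $G_0$ has a density that is positive almost everywhere on $S$.
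- **C2** $A$ is a compact subset of a Euclidean space, and each $\alpha_a$ is a positive continuous density on $\mathbb R$. There is a bounded continuous function $\bar\alpha$, with $\int|\theta|^5\bar\alpha(\theta)\,d\theta<\infty$, such that $\alpha_a\le\bar\alpha$ and $|\alpha_a-\alpha_{a'}|\le\|a-a'\|\,\bar\alpha$ for all $a,a'\in A$.

**Theorem 1** *Under C1 and C2, there are random variables $C_n$, not depending on $h$, with the following properties.*

1. *For every compact $\mathcal K\subset\mathcal H$,*
$$\sup_{h\in\mathcal K}\left|\frac{\log m_n(h)-C_n}{r_n}-\Lambda(h)\right|\xrightarrow{P}0.$$
2. *For every $x>0$ there is a compact $\mathcal K\subset\mathcal H$ such that, with probability tending to one, $\log m_n(h)\le C_n-xr_n$ for all $h\notin\mathcal K$.*

**Theorem 2** *Assume C1 and C2, and suppose that $\int\log\alpha_a\,d\omega-\log\gamma(a)$ has a unique maximizer $a_*\in A$. Let $M_*=1/(2\gamma(a_*))$ and $h_*=(M_*,a_*)$.*

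1. *With probability tending to one, $m_n$ attains its maximum on $\mathcal H$. Any sequence of maximizers satisfies $\hat h_n\xrightarrow{P}h_*$.*
2. *If $h$ has a proper prior whose support contains $h_*$, then the posterior probability of every neighborhood of $h_*$ converges to one in probability.*

**Conditions C1 and C2** Condition C1 requires no smoothness. It allows $G_0$ to have atoms and other singular components within $S$. Condition C2 holds for the normal family when the mean and variance range over a compact subset of $\mathbb R\times(0,\infty)$. The range of $M$ is unrestricted.

**Remark 1** Both $\omega$ and $g$ are equivariant under rescaling. So the same $h_*$ is obtained for any known noise variance $\sigma^2>0$, however small. For continuous $G_0$, this contrasts with the value $\hat M_n=\infty$ obtained when $\sigma=0$.

### 2.3 Comparison with Earlier Results

Liu (1996) and McAuliffe et al. (2006) give empirical Bayes methods for Dirichlet process hyperparameters, and Escobar and West (1995) give the standard fully-Bayes treatment. The large-sample results that we know of fall into three groups.

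**Direct Observation** Korwar and Hollander (1973) show that $M$ can be estimated consistently from the ties in a sample from a Dirichlet process. In (1.1), ties among the $\theta_i$'s are not observed.

**Finite Mixtures** When $G_0$ has finitely many atoms, Ascolani et al. (2023) give settings in which the posterior of $M$ collapses to zero. Also for finite mixtures, Hairault et al. (2022) bound the marginal likelihood from above, and Ascolani (2026) describes the posterior of the mixing measure and the clustering. These results do not apply under C1.

**Consistency and Contraction** Petrone et al. (2014) and Donnet et al. (2018) study the posterior of the density when hyperparameters depend on the data. Rousseau and Szabó (2017) locate marginal likelihood maximizers in sets defined by contraction rates. Ghosal and van der Vaart (2001) and Ignatiadis and Kankanala (2026) obtain contraction rates for normal mixtures. For (1.1), the prior-mass and entropy bounds behind such rates determine $\log m_n(h)$ to within about $\log^2n$. That is too coarse to compare two fixed values of $h$, whose log marginal likelihoods differ by $O_P(r_n)$. To our knowledge, no limit of $\hat h_n$ was previously known in this model for any continuous $G_0$.

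Several of our tools are borrowed. Moment matching for normal mixtures is used by Ghosal and van der Vaart (2001), and together with Gauss quadrature and polynomial interpolation by Wu and Yang (2020). The change of variables from atoms to moments goes back to Karlin and Shapley (1953). Arcsine and other equilibrium measures arise for random moment sequences in Chang et al. (1993) and Dette et al. (2018). The scaling identity in Lemma 1 is due to Cifarelli and Regazzini (1990) and, in the form we use, to Tsilevich et al. (2001).

## 3 Illustrations

### 3.1 Choosing the Precision When the Base Is Fixed

Let $S=[-b,b]$ and $\alpha=\mathcal N(0,\lambda)$, and let $\bar\Phi$ be the standard normal tail function. Since $\int g\,\alpha=\int_0^\infty\alpha\{g>t\}\,dt$, Theorem 2 gives

$$\hat M_n\xrightarrow{P}M_*(b,\lambda):=\left\{4\int_0^\infty\bar\Phi\big(b\lambda^{-1/2}\cosh t\big)\,dt\right\}^{-1}.\tag{3.1}$$

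For $b=\lambda=1$ the limit is about $1.79$.

Now take $b$ large and compare two true distributions. The first is $\alpha$ conditioned on $[-b,b]$, so the parametric model is almost correct. The second is $0.999\,\delta_0+0.001\,\mathrm{Unif}[-b,b]$, which is almost a point mass. Both give the same very large limit (3.1). The limit of $\hat M_n$ therefore measures neither the fit of the base distribution nor the discreteness of $G_0$.

### 3.2 Choosing the Mean and Variance of a Normal Base

**Theorem 3** *Assume C1 with $S=[\mu_*-b,\mu_*+b]$. Let $\alpha_a=\mathcal N(\mu,\lambda)$, with $A=[\mu_0,\mu_1]\times[\lambda_0,\lambda_1]$, $\mu_0\le\mu_*\le\mu_1$, and $\lambda_0>0$. Then*

$$(\hat M_n,\hat\mu_n,\hat\lambda_n)\xrightarrow{P}\big(M_*(b,\lambda_0),\,\mu_*,\,\lambda_0\big).$$

For example, let $G_0$ have density proportional to $e^{10\theta}$ on $[-1,1]$, so its mean is about $0.9$. In the parametric normal means model, $\hat\mu_n$ converges to this mean. In (1.1) it converges to $0$.

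Moreover, $\hat\lambda_n$ converges to the lower bound set by the user, and $M_*(b,\lambda_0)\to\infty$ as $\lambda_0\to0$. A bound imposed merely to make the hyperparameter space compact thus determines the limits of two of the three components. By Part 2 of Theorem 2, putting a prior on $h$ does not change this.

**The Scope of the Results** The theorems identify the target of $\hat h_n$, but they should not be used as finite-sample approximations: $r_n$ is below $3$ when $n=10^6$. They concern the hyperparameter, and do not conflict with the good behavior of the posterior of $f_G$. We have not treated unbounded $S$ or an unknown noise variance.

## Supplement: Proofs

### S-1 Notation and Orthogonal Polynomials

Fix $B\ge1$ with $S\subset[-B,B]$. The letters $c$ and $C$ denote positive constants, and $n$ is always large. All $o(\cdot)$ terms are deterministic, and are uniform in $a$ and in the measures under discussion. We write $E_0$ for expectation under $f_0$ and $\|\cdot\|$ for the $L_2(f_0)$ norm. Put $L(G)=\prod_i(f_G/f_0)(Y_i)$.

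Let $P_j$ be the monic orthogonal polynomials of $G_0$, and define

$$\kappa_j=\int P_j^2\,dG_0,\qquad p_j=\kappa_j^{-1/2}P_j,\qquad K_j=\sum_{i=0}^{j-1}p_i^2 .$$

Under C1, the following facts are known.

- **O1** $\kappa_j^{1/(2j)}\to\operatorname{cap}(S)$, and the empirical distribution of the zeros of $P_j$ converges weakly to $\omega$ (Stahl and Totik, 1992, Chapters 3 and 4; Simon, 2007).
- **O2** The measures $j^{-1}K_j\,dG_0$ converge weakly to $\omega$ (Simon, 2009).
- **O3** In the recurrence $\theta p_j=\beta_{j+1}p_{j+1}+\beta_j'p_j+\beta_jp_{j-1}$, where $\beta_j^2=\kappa_j/\kappa_{j-1}$, all coefficients are bounded by $B$. Since $G_0$ has a nonzero absolutely continuous part, $\inf_{j\ge1}\beta_j>0$ (Dombrowski, 1978).

By O1, $j^{-1}\log|p_j|\to g$ in $L_1$ on bounded intervals. By upper semicontinuity of the logarithm, its pointwise limsup is at most $g$. Also, $p_{j-1}^2\le K_j\le j\max_{i<j}p_i^2$ and $0\le j^{-1}\log K_j\le C\log(2+|\theta|)$. Dominated convergence gives

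$$\int\big|j^{-1}\log K_j-2g\big|\,\bar\alpha\,d\theta\to0.\tag{S.1}$$

Let $b_j=\kappa_j/\sqrt{(2j)!}$ and $r=\min\{j:b_j\le n^{-1/2}\}$. By O3, $b_{j+1}/b_j\asymp1/j$. Hence $2r\log r\sim\log n$, so $r\sim r_n$. Define

$$W=\lceil r^{1/2}(\log r)^{-3/4}\rceil,\quad D=r^W,\quad k=r-2W,\quad R=r+W,\quad T=(\log r)^{1/5},$$

and let $\mathcal Y=[-4\sqrt{\log n},4\sqrt{\log n}]$. The quantities $\log n$, $e^{CT\sqrt r}$, and $(CT)^W$ are all $D^{o(1)}$, while $D=n^{o(1)}$ and $D^W=e^{o(r)}$. Furthermore, $b_i\ge cb_j$ for $i\le j$, and

$$b_j=n^{-1/2}D^{(r-j)/W+o(1)}\qquad\text{for }k\le j\le R.\tag{S.2}$$

For a measure $\nu$, its restriction to $[-T,T]$ is denoted by $\nu^T$.

Let $\mathcal P_l$ be the set of monic polynomials of degree $l$ with all roots in $[-B,B]$. For $P\in\mathcal P_l$ and $x\ge0$,

$$\frac{|P^{(j)}(\theta)|}{j!}\le\binom lj(|\theta|+B)^{l-j},\qquad\sum_{j=0}^l\binom ljx^{l-j}\sqrt{j!}\le\sqrt{l!}\,e^{x\sqrt l}.\tag{S.3}$$

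Let $H_j$ be the monic Hermite polynomials for the weight $\phi$, and obtain $P^*$ from $P$ by replacing each $\theta^j$ with $H_j(y)$. For every $\theta$ we have $P^*(y)=\sum_jP^{(j)}(\theta)H_j(y-\theta)/j!$. Therefore

$$\int P^*(y)\phi(y-\theta)\,dy=P(\theta),\qquad\int P^*(y)^2\phi(y-\theta)\,dy\le l!\,e^{2(|\theta|+B)\sqrt l}.\tag{S.4}$$

### S-2 The Prior in Moment Coordinates

Let $\mathcal L$ be the $\sigma$-finite law of $\xi=tG$, where $t>0$ has law $t^{M-1}dt$ and, independently, $G\sim\mathrm{DP}(M,\alpha_a)$. Write $|\xi|$ for the total mass. Then $e^{-|\xi|}\mathcal L(d\xi)/\Gamma(M)$ is the law of the gamma process, whose atoms form a Poisson process with intensity $M\alpha_a(\theta)\,d\theta\,e^{-w}dw/w$.

For a measure $Q$ with moments $x_0,x_1,\dots$, let $\operatorname{Han}_j(Q)=\det(x_{i+l})_{0\le i,l<j}$.

**Lemma 1**

1. *For $\Upsilon\ge0$, with the sum taken over all measures $Q$ formed from $j$ of the atoms of $G$,*
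$$E_h\sum_Q\Upsilon(Q,G-Q)=M^j\int_{|\xi|<1}\int\Upsilon(Q,\xi)\,\frac{\prod_{i=1}^j\alpha_a(\theta_i)}{\operatorname{Han}_j(Q)^2}\,dx_1\cdots dx_{2j-1}\,\mathcal L(d\xi).$$
*The inner integral is over the moments of $j$-atomic measures $Q=\sum_iw_i\delta_{\theta_i}$ of mass $1-|\xi|$.*
2. *If $\Psi\ge1$ is bounded, the image of $\mathcal L$ under $\xi\mapsto\Psi\xi$ is $e^{-M\int\alpha_a\log\Psi}\mathcal L$. In particular,*
$$M\,\mathcal L\Big\{\int\Psi\,d\xi\le1\Big\}=E_h\Big(\int\Psi\,dG\Big)^{-M}=e^{-M\int\alpha_a\log\Psi}.$$

*Proof.* A size-biased atom of $G$ has a $\mathrm{beta}(1,M)$ weight and an independent location with density $\alpha_a$. The renormalized remainder is an independent copy of $G$ (Perman et al., 1992). Applying this $j$ times shows that the left side of Part 1 is the integral of $\Upsilon(Q,(1-\sum w_i)G)$ with respect to the law of $G$ and the measure

$$M^j\Big(1-\sum w_i\Big)^{M-1}\prod_i\alpha_a(\theta_i)\,d\theta_i\,\frac{dw_i}{w_i},\qquad\theta_1<\dots<\theta_j.$$

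The map $(w,\theta)\mapsto(x_0,\dots,x_{2j-1})$ is injective, and its Jacobian is the confluent Vandermonde determinant $\prod w_i\prod_{i<l}(\theta_i-\theta_l)^4$. Since $\operatorname{Han}_j(Q)=\prod w_i\prod_{i<l}(\theta_i-\theta_l)^2$, Part 1 follows on setting $t=1-x_0$.

Part 2 follows from the Laplace functional of the gamma process: for bounded $\psi\ge1$, we have $\int e^{-\int\psi\,d\xi}\mathcal L(d\xi)=\Gamma(M)e^{-M\int\alpha_a\log\psi}$. ∎

### S-3 The Likelihood

Let $d_H(G)^2=\int(\sqrt{f_G}-\sqrt{f_0})^2$ and $\epsilon^2=2n^{-1}\log^3n$. Let $\mathcal G$ be the set of probability measures $G$ with $d_H(G)\le\epsilon$. Note that $\int_{\mathcal Y^c}f_0\le n^{-7}$.

**Lemma 2** *With probability tending to one, all the $Y_i$'s lie in $\mathcal Y$ and $L(G)\le\exp\{\log^3n-n\,d_H(G)^2\}$ for every probability measure $G$.*

*Proof.* Write $f_G(y)=\sum_jc_j\,\phi(y)y^j/\sqrt{j!}$, where $c_j=\int\theta^je^{-\theta^2/2}dG/\sqrt{j!}\in[-1,1]$. The functions multiplying the $c_j$'s are bounded by $1$. On $\mathcal Y$ they are bounded by $e^{-j}$ once $j\ge C\log n$. So the probability measures can be divided into $e^{O(\log^2n)}$ cells, within each of which the densities differ by at most $n^{-3}$ on $\mathcal Y$.

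In each cell choose $G_1$ with $d_H(G_1)^2$ within $1/n$ of its supremum over the cell. When all $Y_i\in\mathcal Y$, the supremum of $L^{1/2}$ over the cell is at most $\prod_i\{1_{\mathcal Y}(f_{G_1}+n^{-3})/f_0\}^{1/2}(Y_i)$. This product has mean at most $2e^{-nd_H(G_1)^2/2}$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 3** *If $G\in\mathcal G$, then $f_G\ge f_0/2$ on $\mathcal Y$, and every polynomial $q$ of degree at most $k$ satisfies*

$$\Big|\int q^2\,dG^T-\int q^2\,dG_0\Big|\le r^{-2}\int q^2\,dG_0.\tag{S.5}$$

*Proof.* Let $G^\circ$ be the restriction of $G$ to $\mathcal Y$. We have $G(\mathcal Y^c)\le2\int_{\mathcal Y^c}f_G\le5\epsilon^2$, so $d_H(G^\circ)\le4\epsilon$. For $P\in\mathcal P_l$ with $l\le2r$, (S.4) and the Cauchy–Schwarz inequality give

$$\Big|\int P\,d(G^\circ-G_0)\Big|\le8\epsilon\sqrt{l!\,U},\qquad U=\int e^{3(|\theta|+B)\sqrt r}\,d(G^\circ+G_0).\tag{S.6}$$

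The restriction to $\mathcal Y$ gives $U\le n^{o(1)}$. To improve this, let $l$ be the even member of $\{r,r+1\}$. Then $\sqrt{l!}=n^{1/4+o(1)}$, so (S.6) gives $\int\theta^l\,dG^\circ\le2B^l$. For $2B\le|\theta|\le4\sqrt{\log n}$ we have $3|\theta|\sqrt r\le l\log(|\theta|/B)$, as one checks at the endpoints and extends by concavity. Hence $U\le e^{C\sqrt r}=D^{o(1)}$.

Now apply (S.6) to $P_iP_j$, using (S.2) and $(i+j)!^2\le(2i)!\,(2j)!$. For $i,j\le r-W$,

$$\Big|\int p_ip_j\,dG^\circ-\delta_{ij}\Big|\le D^{o(1)}(nb_ib_j)^{-1/2}\le D^{-1+o(1)}.$$

So (S.5) holds for $G^\circ$ up to degree $r-W$, with error $D^{-1/2}$. Applied to $\theta^Wq$, this yields $\int_{|\theta|>T}q^2\,dG^\circ\le2(B/T)^{2W}\int q^2\,dG_0$. This proves (S.5).

Finally, let $y\in\mathcal Y$ and $u(\theta)=e^{y\theta/2-\theta^2/4}$, so that $f_G(y)=\phi(y)\int u^2\,dG$. Let $q$ be the Taylor polynomial of $u$ of degree $k$. Cauchy's estimate on the circle of radius $2T$ gives $|q/u-1|\le2^{-k}e^{CT(|y|+T)}=o(1)$ on $[-T,T]$. By (S.5), $f_G(y)\ge(1-o(1))f_0(y)$. ∎

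**Interpolation** Let $z_1,\dots,z_{2k}$ be the zeros of $P_k^2$, and let $z_j=0$ for $2k<j\le2R$. Put $\Pi_j(\theta)=\prod_{i\le j}(\theta-z_i)$ and

$$\psi_{j,t}(y)=\frac{H_j(y-t)\phi(y-t)}{\sqrt{j!}\,f_0(y)}.$$

We have $E_0\psi_{j,t}=0$ for $j\ge1$. Uniformly for $j\le2R+1$ and $|t|\le T$,

$$\|\psi_{j,t}\|\le D^{o(1)},\qquad E_0\psi_{j,t}^4\le n^{o(1)},\qquad\sup_{\mathcal Y}|\psi_{j,t}|\le n^{o(1)}.\tag{S.7}$$

To see this, note that $\phi(x)/f_0(x+t)\le e^{2T|x|+2T^2}$. The first bound then follows from (S.4) at $\theta=\pm2T$, and the other two from $|H_j(x)|\le(|x|+\sqrt j)^j$.

Let $s_j(y)$ be $\sqrt{j!}/f_0(y)$ times the divided difference of $\theta\mapsto\phi(y-\theta)$ at $z_1,\dots,z_{j+1}$. By the Hermite–Genocchi formula, $s_j$ is an average of the $\psi_{j,t}$'s, so it also satisfies (S.7). Put $s=(s_1,\dots,s_{2R-1})^\top$. For a signed measure $\nu$ on $[-T,T]$, Newton's interpolation formula gives

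$$f_\nu/f_0=\nu(\mathbb R)s_0+n^{-1/2}v(\nu)^\top s+e_\nu,\qquad v_j(\nu)=\sqrt{n/j!}\int\Pi_j\,d\nu.\tag{S.8}$$

The remainder has the form $e_\nu=\int\psi_{2R,t}\,\sigma(dt)$, where $\sigma$ is a signed measure on $[-T,T]$ of total variation at most $T^{6W}\int P_k^2\,d|\nu|/\sqrt{(2R)!}$. Let $\mathcal E$ be the set of functions of this form for which the total variation is at most $(nD)^{-1/2}$. By O3 and (S.2),

$$\int p_k^2\,d|\nu|\le4\quad\text{implies}\quad e_\nu\in\mathcal E.\tag{S.9}$$

Define

$$F=E_0(ss^\top),\qquad Z=n^{-1/2}\sum_is(Y_i),\qquad\ell(v)=v^\top Z-\tfrac12v^\top Fv.$$

The eigenvalues of $F$ and of $F^{-1}$ are at most $D^{o(1)}$. For $F$ this follows from (S.7). For $F^{-1}$, note that $E_0(\Pi_j^*s_i)=\sqrt{j!}\,\delta_{ij}$, so (S.4) gives $|v_j|\le e^{2B\sqrt j}\|v^\top s\|$.

Split vectors as $v=(v',v'')\in\mathbb R^{2k-1}\times\mathbb R^{6W}$, and partition $F$ accordingly. Let $\mathcal A_n$ be the event on which the conclusion of Lemma 2 holds together with

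$$|Z|\le D^{1/20},\qquad Z^\top F^{-1}Z-Z'^\top F_{11}^{-1}Z'\le W^2,\qquad\Big\|n^{-1}\sum_i(ss^\top)(Y_i)-F\Big\|_{\rm op}\le n^{-1/3},$$

$$\sup_{e\in\mathcal E}\Big|\sum_ie(Y_i)\Big|\le D^{-1/3},\qquad\sup_{e\in\mathcal E}\Big(\sum_ie(Y_i)^2\Big)^{1/2}\le D^{-1/3}.$$

By (S.7) and Markov's inequality, $P(\mathcal A_n)\to1$. For the second condition, the left side is nonnegative with mean $6W$. For the last two, bound the supremum over $t$ by integrating $\partial_t\psi_{2R,t}=\sqrt{2R+1}\,\psi_{2R+1,t}$; each left side then has mean at most $D^{-1/2+o(1)}$.

**Lemma 4** *Suppose that $\mathcal A_n$ occurs, and that a function $\chi$ with $|\chi|\le2$ satisfies*

$$\sum_i\chi(Y_i)^2\le D^{1/2},\qquad\Big|\sum_i(\chi s)(Y_i)\Big|\le n^{1/3}.\tag{S.10}$$

*Then, uniformly over $\zeta=n^{-1/2}v^\top s+e$ with $|v|\le D^{1/5}$ and $e\in\mathcal E$,*

$$\sum_i\log\{1+(1-\chi)\zeta\}(Y_i)=\ell(v)+o(1).$$

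*Proof.* We have $\max_i|\zeta(Y_i)|\le n^{-1/2+o(1)}$, so cubic terms are negligible. Summing over the sample, $\sum\zeta=v^\top Z+o(1)$ and $\sum\zeta^2=v^\top Fv+o(1)$. Also $|\sum\chi\zeta|\le n^{-1/6}D^{1/5}+D^{1/4-1/3}$ and $\sum|\chi|\zeta^2\le n^{-1/2+o(1)}$. ∎

Let $J=\int e^{\ell(v',0)}dv'$ and $\mathcal V=\{v:|v'|\le D^{1/10},\ \max_j|v''_j|\le D^{-2}\}$. On $\mathcal A_n$,

$$J\ge D^{-2k},\qquad\int_{\mathcal V}e^{\ell(v)}dv\ge Je^{-o(r)},\qquad\int\sup_{v''}e^{\ell(v',v'')}dv'\le Je^{o(r)}.\tag{S.11}$$

The first bound follows from the eigenvalue bounds. For the second, $\ell(v)=\ell(v',0)+o(1)$ on $\mathcal V$, the ball in $v'$ carries a fraction $1-o(1)$ of $J$, and the cube in $v''$ has volume at least $D^{-12W}$. For the third, the ratio of the integral to $J$ is

$$\exp\{\tfrac12(Z^\top F^{-1}Z-Z'^\top F_{11}^{-1}Z')\}\left(\frac{\det F_{22}}{\det(F_{22}-F_{21}F_{11}^{-1}F_{12})}\right)^{1/2}\le e^{W^2}D^W.$$

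We can now specify the centering in Theorem 1:

$$C_n=\sum_i\log f_0(Y_i)+\log(V_kJ),\qquad V_j=\prod_{i=1}^{2j-1}\sqrt{i!/n}\ \prod_{i=0}^{j-1}\kappa_i^{-2}.$$

The first product in $V_j$ is the Jacobian of $(x_1,\dots,x_{2j-1})$ with respect to $(v_1,\dots,v_{2j-1})$, at fixed total mass. By (S.2), O3, and (S.11),

$$\frac{V_R}{V_k}=\prod_{i=k}^{R-1}\frac{\sqrt{2i+1}}{nb_i^2}=e^{o(r)},\qquad\log(V_kJ)\ge-\log^2n.\tag{S.12}$$

### S-4 The Lower Bound

**Proposition 1** *On $\mathcal A_n$, $\log m_n(h)\ge C_n+r\Lambda(h)-o(r)$, uniformly on compact subsets of $\mathcal H$.*

*Proof.* Let $\Psi=DK_{R+1}$ on $[-T,T]$ and $\Psi=n^2$ elsewhere. The moment condition in C2 gives $(\log n)\int_{|\theta|>T}\bar\alpha=o(r)$. So (S.1) implies $\int\alpha_a\log\Psi=2r\gamma(a)+o(r)$.

Fix $\xi$ with $\int\Psi\,d\xi\le1$, and fix $v\in\mathcal V$. Define a linear functional $\Delta$ on polynomials of degree less than $2R$ by

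$$\Delta(1)=-\xi\{|\theta|>T\},\qquad\Delta(\Pi_j)=\sqrt{j!/n}\;v_j\quad(j\ge1).$$

*Step 1: $|\Delta(p_ip_j)|\le D^{-1+o(1)}$ for $i<R$ and $j\le R$.* By (S.3), the coefficient of $\Pi_j$ in any $P\in\mathcal P_l$ is at most $\binom lj(2B)^{l-j}$ in absolute value. So a functional bounded by $\eta\sqrt{j!/n}$ at each $\Pi_j$ is bounded by $\eta D^{o(1)}(nb_ib_j)^{-1/2}$ at $p_ip_j$.

Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ agrees with $\Delta$ in degrees below $2k$ and vanishes on all multiples of $P_k^2$. Since $\Pi_{2k+t}=\theta^tP_k^2$, we may take $\eta=D^{-2}$ for $\Delta''$, and (S.2) gives the claim for this part. For $\Delta'$ we take $\eta=D^{1/10}$ and obtain $|\Delta'(p_ip_j)|\le D^{-1}$ for $i,j\le k$.

By induction on $t$, $|\Delta'(\theta^tp_ip_j)|\le(3B)^tD^{-1}$ for $i,j\le k$. Indeed, the left side is zero if $i=j=k$, and otherwise we apply the recurrence to a factor whose index is less than $k$. By O3, each $p_i$ with $k<i\le R$ is a combination of the $\theta^tp_k$ and $\theta^tp_{k-1}$, $t\le3W$, whose coefficients have absolute sum at most $C^W$. This proves the claim.

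*Step 2: Completing $\xi$ to a probability measure.* Let $\mathcal M(P)=\int P\,d(G_0-\xi^T)+\Delta(P)$. Since $\int K_{R+1}\,d\xi^T\le1/D$,

$$|\mathcal M(p_ip_j)-\delta_{ij}|\le D^{-1/2}\qquad(i<R,\ j\le R).$$

Hence $\Sigma=(\mathcal M(p_ip_j))_{i,j<R}$ is positive definite. Gauss quadrature provides a positive $R$-atomic measure $Q=\sum w_i\delta_{\theta_i}$ that represents $\mathcal M$ in degrees below $2R$. Its mass is $1-|\xi|$, and

$$\operatorname{Han}_R(Q)=\det\Sigma\prod_{i<R}\kappa_i\le2\prod_{i<R}\kappa_i.$$

The $\theta_i$'s are the eigenvalues of $\Sigma^{-1/2}(\mathcal M(\theta p_ip_j))_{i,j<R}\Sigma^{-1/2}$. This matrix is within $o(1)$, in operator norm, of the Jacobi matrix whose eigenvalues are the zeros of $P_R$. By Weyl's inequality and O1, the $\theta_i$'s lie in $[-B-1,B+1]$ and

$$\sum_i\log\alpha_a(\theta_i)=r\int\log\alpha_a\,d\omega+o(r).$$

The square matrix $(\sqrt{w_i}\,p_j(\theta_i))$ has Gram matrix $\Sigma$, so $w_iK_R(\theta_i)\ge1/2$. Thus every atom of $Q$ has $w\Psi(\theta)>1$, and no atom of $\xi$ does. It follows that $G=Q+\xi$ arises from only one pair $(\xi,v)$.

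*Step 3: Integration.* The signed measure $\nu=Q+\xi^T-G_0$ has $v(\nu)=v$ and $|\nu(\mathbb R)|\le n^{-2}$, and (S.9) applies to it. Since $f_G\ge f_0+f_\nu$, (S.8) and Lemma 4 with $\chi=0$ give $L(G)\ge e^{\ell(v)-o(1)}$. Lemma 1 with $j=R$ now yields

$$E_hL\ge M^{R-1}V_R\exp\Big\{r\int\log\alpha_a\,d\omega-M\int\alpha_a\log\Psi-o(r)\Big\}\int_{\mathcal V}e^{\ell(v)}dv.$$

The result follows from (S.11) and (S.12). ∎

### S-5 The Upper Bound

For a finite measure $\xi$, let $\mathcal Q_\xi$ be the set of $k$-atomic measures $Q$ on $[-T,T]$ with $Q+\xi\in\mathcal G$. Such a $Q$ is determined by $v'(Q)$, and we define

$$I(\xi)=\int_{\mathcal Q_\xi}L(Q+\xi)\,dv'(Q).$$

The next lemma holds for all $\xi$, including those with distant atoms that affect the likelihood.

**Lemma 5** $\ \sup_\xi E_0\{1_{\mathcal A_n}I(\xi)/J\}\le e^{o(r)}$.

*Proof.* We may assume that $\mathcal Q_\xi$ is nonempty. By projection, write

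$$f_\xi/f_0+(1-|\xi|)s_0-1=\rho+n^{-1/2}v_\xi^\top s,\qquad E_0(\rho s1_{\mathcal Y})=0.$$

Both $\rho$ and $v_\xi$ depend only on $\xi$. For $Q\in\mathcal Q_\xi$ and $G=Q+\xi$, (S.5), (S.8), and (S.9) give

$$f_G/f_0=1+\rho+\zeta,\qquad\zeta=n^{-1/2}v^\top s+e_Q,\qquad v=v(Q)+v_\xi,\qquad e_Q\in\mathcal E.$$

Put $u=\sqrt{f_G/f_0}-1$, so that $\|u\|\le\epsilon$ and $\rho+\zeta=2u+u^2$. Multiplying by $s1_{\mathcal Y}$ and integrating gives

$$n^{-1/2}E_0(ss^\top1_{\mathcal Y})\,v=E_0\{(2u+u^2-e_Q)s1_{\mathcal Y}\}.$$

By (S.7), the matrix on the left is within $n^{-3}$ of $F$, and the right side has norm at most $n^{-1/2}D^{o(1)}$. Therefore

$$|v|\le D^{o(1)},\qquad\|\zeta\|\le n^{-1/2}D^{o(1)},\qquad\sup_{\mathcal Y}|\zeta|=o(1).$$

By Lemma 3, $1+\rho\ge1/3$ on $\mathcal Y$. Let $\chi=1_{\mathcal Y}\,\rho/(1+\rho)$. Then $|\chi|\le2$ and $\chi^2\le3\rho\chi\le C(u^2+\zeta^2)$, so $E_0\chi^2$ and $E_0(\rho\chi)$ are at most $n^{-1}D^{o(1)}$. Since $\chi=\rho1_{\mathcal Y}-\rho\chi$, orthogonality gives

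$$|E_0(\chi s)|=|E_0(\rho\chi s)|\le n^{-1+o(1)}.$$

Bernstein's inequality shows that (S.10) fails with probability at most $\exp(-D^{1/3})$.

Let $\tilde L=\prod_i\{(1+\rho)1_{\mathcal Y}\}(Y_i)$. Because $E_0\zeta=0$, each factor has mean at most $1+|E_0(\zeta1_{\mathcal Y^c})|\le1+n^{-3}$. So $E_0\tilde L\le2$. On $\mathcal A_n$,

$$L(G)=\tilde L\prod_i\{1+(1-\chi)\zeta\}(Y_i).$$

If (S.10) holds, Lemma 4 and (S.11) give $I(\xi)/J\le\tilde Le^{o(r)}$. If it fails, Lemma 2 and the bound on $|v|$ still give $I(\xi)/J\le D^{4k}e^{\log^3n}$, which is $o(\exp(D^{1/3}))$. Taking expectations completes the proof. ∎

From now on, let $\Psi=K_k$ on $[-T,T]$ and $\Psi=1$ elsewhere. By (S.1), we again have $\int\alpha_a\log\Psi=2r\gamma(a)+o(r)$.

**Proposition 2** *Uniformly for $a\in A$ and $1/\log n\le M\le2r^3$,*

$$E_0\left\{1_{\mathcal A_n}\frac{E_h(L1_{\mathcal G})}{V_kJ}\right\}\le\exp\{r\Lambda(h)+(1+M)\,o(r)\}.$$

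*Proof.* Let $G\in\mathcal G$ be discrete, and write $G^T=\sum_iw_i\delta_{\theta_i}$. Among measures formed from $k$ of these atoms, let $Q$ maximize $\operatorname{Han}_k$, and put $\xi=G-Q$.

*Step 1: The Hankel determinant.* By the Cauchy–Binet formula, $\operatorname{Han}_k(\cdot)/\operatorname{Han}_k(G^T)$ is a probability distribution on the $k$-subsets of the atoms. It includes atom $i$ with probability $\pi_i=w_i\,p(\theta_i)^\top\Sigma^{-1}p(\theta_i)$, where $p=(p_0,\dots,p_{k-1})^\top$ and $\Sigma=\int pp^\top dG^T$. By (S.5),

$$\pi_i=(1+O(r^{-2}))\,w_iK_k(\theta_i),\qquad\operatorname{Han}_k(G^T)\ge\tfrac12\prod_{i<k}\kappa_i.$$

In particular, $w_iK_k(\theta_i)\le2$. Since $\sum_i\pi_i=k$, we have $\sum_{i\in Q}(1-\pi_i)=\sum_{i\notin Q}\pi_i$.

The largest probability in a distribution is at least the exponential of minus its entropy. Here the entropy is at most the sum of the Bernoulli$(\pi_i)$ entropies. For any $\tau>0$, the Bernoulli$(x)$ entropy is at most

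$$x\log(e/x)\le\min\{2\sqrt x,\ \tau x+e^{-\tau}\}.$$

Use $x=1-\pi_i$ for $i\in Q$ and $x=\pi_i$ otherwise. This gives

$$\log\frac{\operatorname{Han}_k(G^T)}{\operatorname{Han}_k(Q)}\le ke^{-\tau}+(\tau+2)\sum_{i\notin Q}\sqrt{\pi_i}.\tag{S.13}$$

*Step 2: The locations.* Fix $j$. For $i\le k-j$, (S.5) and polarization give $\int\theta^jp_i^2\,d(G^T-G_0)=O(r^{-2})$. For each of the remaining $i<k$, this integral is $O(T^j)$. By O2, every moment of $k^{-1}K_k\,dG^T$ therefore converges to the corresponding moment of $\omega$. So $k^{-1}\sum_i\pi_i\delta_{\theta_i}$ converges weakly to $\omega$, uniformly over $G$.

Let $u_a=\max(\log\alpha_a,-C)$, with $C$ so large that $u_a=\log\alpha_a$ on $S$ for all $a$. These functions are uniformly bounded, and equicontinuous on compact sets. Hence

$$\sum_{i\in Q}\log\alpha_a(\theta_i)\le\sum_i\pi_iu_a(\theta_i)+C\sum_{i\notin Q}\pi_i\le r\int\log\alpha_a\,d\omega+o(r)+C\sum_{i\notin Q}\sqrt{\pi_i}.\tag{S.14}$$

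*Step 3: Integration.* For a discrete measure, let $\Omega$ be the product of $1\{w\le2\}e^{C_\tau\sqrt w}$ over the weights $w$ of its atoms. For a suitable constant $C_\tau$, (S.13), (S.14), and Part 1 of Lemma 1 give

$$E_h(L1_{\mathcal G})\le M^kV_k\exp\Big\{r\int\log\alpha_a\,d\omega+2ke^{-\tau}+o(r)\Big\}\int\Omega(\Psi\xi)\,I(\xi)\,\mathcal L(d\xi).$$

By Part 2 of Lemma 1 and the exponential formula for Poisson processes,

$$\int\Omega(\Psi\xi)\,\mathcal L(d\xi)=\Gamma(M)\exp\left\{-M\int\alpha_a\log\Psi+M\int_0^\infty\big(1\{w\le2\}e^{C_\tau\sqrt w}-e^{-w}\big)\frac{dw}w\right\}.$$

The last integral is finite. In the stated range of $M$, $\log\{M^k\Gamma(M)\}=r\log M+(1+M)o(r)$. Apply Fubini's theorem and Lemma 5. Since $\tau$ is arbitrary, the result follows. ∎

### S-6 Proofs of the Theorems

**Proof of Theorem 1** Proposition 1 gives the lower bound. It remains to turn Proposition 2 into an upper bound that holds simultaneously for all $h$. We use the representation (Lo, 1984)

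$$m_n(h)=\frac1{M(M+1)\cdots(M+n-1)}\sum_{\mathcal C}\prod_{c\in\mathcal C}(|c|-1)!\int\prod_{i\in c}\phi(Y_i-\theta)\,M\alpha_a(\theta)\,d\theta,\tag{S.15}$$

where $\mathcal C$ runs over the partitions of $\{1,\dots,n\}$. The sum is increasing in the function $M\alpha_a$.

*The range $1/\log n\le M\le r^3$.* Let $\delta=r^{-6}$. Choose $M'\in[M,M+\delta]$ from a $\delta$-grid, and choose $a'$ within $\delta$ of $a$ from a $\delta$-net of $A$. The function $M'(\alpha_{a'}+\delta\bar\alpha)$ dominates $M\alpha_a$, and its integral is $M+O(r^{-3})$. By (S.15), $m_n(h)$ is at most $1+o(1)$ times the marginal likelihood for this function. The corresponding values of $\Lambda$ differ by $o(1)$.

There are $r^{O(1)}$ such functions. Their normalized versions belong to the family of densities proportional to $\alpha_a+t\bar\alpha$, $(a,t)\in A\times[0,1]$, which satisfies C2. We apply Proposition 2 to this family, noting that $C_n$ does not depend on the family, and use Markov's inequality and a union bound. On $\mathcal A_n$ we also have $L\le e^{-\log^3n}$ outside $\mathcal G$. By (S.12), with probability tending to one,

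$$e^{-C_n}m_n(h)\le\exp\{r\Lambda(h)+(1+M)o(r)\}+e^{-(\log^3n)/2}\tag{S.16}$$

for all $h$ in this range.

*The range $M<1/\log n$.* Cancelling one factor of $M$ in (S.15) gives $m_n(M,a)\le e^2\,m_n(1/\log n,a)$. Moreover, $\Lambda(1/\log n,a)\to-\infty$ uniformly in $a$.

*The range $M>r^3$.* By (S.5), $\int\Psi\,dG\le2k+1$ on $\mathcal G$. Since $\inf_a\gamma(a)>0$, Lemma 1 and Markov's inequality bound the prior probability of $\mathcal G$ by

$$(2k+1)^Me^{-M\int\alpha_a\log\Psi}\le e^{-cr^4}.$$

As $r^4/\log^3n\to\infty$, Lemma 2 and (S.12) give $e^{-C_n}m_n(h)\le e^{-(\log^3n)/2}$ on $\mathcal A_n$.

Part 1 follows from (S.16), Proposition 1, and $r\sim r_n$. Part 2 follows from the three cases and the bound $\Lambda(M,a)\le\log M+C-cM$. ∎

**Proof of Theorem 2** For fixed $a$, (2.1) is uniquely maximized at $M=1/(2\gamma(a))$, where its value is $\int\log\alpha_a\,d\omega-\log\gamma(a)-\log2-1$. So $h_*$ is the unique maximizer of the continuous function $\Lambda$.

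Let $U$ be a relatively compact open neighborhood of $h_*$ in $\mathcal H$. By Theorem 1, there are $\delta>0$ and a neighborhood $U'\subset U$ of $h_*$ such that, with probability tending to one,

$$\sup_{h\notin U}m_n(h)\le e^{-\delta r_n}\inf_{h\in U'}m_n(h).$$

Part 1 follows because $m_n$ is continuous, and Part 2 because $U'$ has positive prior probability. ∎

**Proof of Theorem 3** By translation, take $\mu_*=0$. Then $\omega$ has mean $0$ and variance $b^2/2$, and $g$ is even. Therefore

$$\gamma(a)\exp\Big\{-\int\log\alpha_a\,d\omega\Big\}=\int_{|\theta|>b}g(\theta)\exp\Big\{-\frac{\theta^2-b^2/2}{2\lambda}\Big\}\cosh\Big(\frac{\mu\theta}\lambda\Big)\,d\theta.$$

For each $\lambda$, this is uniquely minimized at $\mu=0$. At $\mu=0$ it is strictly increasing in $\lambda$, because $\theta^2>b^2/2$ on the region of integration. So $a_*=(0,\lambda_0)$, and the result follows from Theorem 2 and (3.1). ∎
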